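# Necessary and Sufficient Buffer Conditions for the Convergence of a Class of Asynchronous Stochastic Algorithms

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We determine which messages the processors of an asynchronous stochastic algorithm may discard without losing convergence. Each update is a contraction plus a Lipschitz, left-invertible function of the conditional mean of a square integrable state. The processors compute in a deterministic order, with bounded gaps between turns. When discard times are fixed in advance, we show that the algorithm converges almost surely for every problem of this class if and only if every message is linked to a permanently stored one by a bounded number of overlapping lifetimes. Mean square convergence holds for every problem if and only if infinitely many messages are stored permanently. Hence an almost sure guarantee requires storage that grows like a positive power of time, and with broadcast messages every positive power suffices. If broadcast messages carry time stamps and may be discarded according to their contents, four stored messages suffice.**

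## I. Introduction

SUPPOSE that several processors take turns at updating the components of a vector. Each applies a contraction to the latest values and adds a term that depends on its estimate of an unknown random vector $x$. Best responses in a weakly coupled quadratic stochastic game have this form. The estimate is the conditional mean of $x$ given the processor's own measurement and the messages in its buffers. Messages therefore serve both as inputs to the contraction and as evidence about $x$.

For the first purpose only the newest values matter. For the second, any old message may matter, and buffers cannot hold them all. We ask which messages can be thrown away without losing convergence, and how many must be kept.

The deterministic theory of asynchronous contractions is due to Chazan and Miranker [1], Baudet [2], and Bertsekas [3]. Following Aumann [4], Geanakoplos and Polemarchakis [5] and Borkar and Varaiya [6] showed that agents who exchange conditional means and forget nothing reach a common limit. A recent quantitative version [7] also works with increasing information. Tsitsiklis and Athans [8] allowed agents to forget, and showed that the differences between successive decisions, and between the decisions of different agents, still vanish. This does not by itself give a limit. Li and Başar [9] joined the contraction and martingale arguments, and obtained almost sure convergence to an agreement for the algorithms considered here. Their model has buffers that drop the oldest message when full, but their agreement theorem assumes that the buffers are infinite.

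Limited memory has also been studied in other models. The agents of Rahimian and Jadbabaie [10] repeat a one-step Bayesian rule instead of conditioning exactly on what they hold. Drakopoulos, Ozdaglar, and Tsitsiklis [11] found a gap between almost sure learning and learning in probability for a line of agents with fresh signals and finite-valued messages. We know of no earlier necessary and sufficient condition on the buffers for convergence.

This paper gives such conditions, for deterministic schedules with bounded gaps and discard times fixed in advance. Draw an arrow from each message to every later message computed during its lifetime. The *depth* of a message is the least number of arrows leading from it to a message that is never discarded. Mean square convergence is guaranteed exactly when all depths are finite, and almost sure convergence exactly when they are bounded. The second requirement is much more expensive. Depth at most $H$ needs storage of order $n^{1/(H+1)}$ by time $n$, whereas finite depths are compatible with arbitrarily slow growth.

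Several of the tools are borrowed. The maximal inequality is proved level by level, as in the Rademacher–Menshov theorem [12]. The counterexamples use sequences that are fair only one step at a time, which are relatives of weak martingales [13]. They replace diffusive motion by persistent motion, as lifted Markov chains do [14], and they conceal information with one-time pads [15]. The storage bound uses the binomial recursion of Griewank's checkpointing scheme [16].

Section II describes the model. Section III proves that the two conditions are sufficient, and Section IV that they are necessary. Section V determines the storage they require, and treats discarding by content. Open questions are collected in Section VI, and one proof is given in the Appendix.

## II. A Model of Computation with Discarded Messages

There are $K\ge2$ processors $P1,\dots,PK$. A *problem* consists of the following data:

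- a random vector $x\in\mathbb R^p$ with $E|x|^2<\infty$, and private measurements $y^1,\dots,y^K$, with an arbitrary joint law;
- a product $U=\prod_iU^i$ of finite-dimensional normed spaces, carrying the max-norm, and a point $u_0\in U$;
- a contraction $T=(T^1,\dots,T^K)$ on $U$;
- Lipschitz maps $Q^i:\mathbb R^p\to U^i$ with Borel left inverses. We write $Q=(Q^1,\dots,Q^K)$.

Computations are numbered $n=1,2,\dots$. Step $n$ is performed by processor $i(n)$ and produces a message $w_n$. Let $S_n\subset\{1,\dots,n-1\}$ index the messages that this processor holds at step $n$, possibly including some of its own. The asynchronous distributed algorithm (ADA) is

$$F_n=\sigma\big(y^{i(n)},\,w_m:m\in S_n\big),\qquad \xi_n=E[x\mid F_n],\tag{2.1}$$

$$u_n^i=\begin{cases}T^i(u_{n-1})+Q^i(\xi_n),&i=i(n),\\ u_{n-1}^i,&i\ne i(n),\end{cases}\qquad w_n=(u_{n-1},u_n).\tag{2.2}$$

Since each $Q^i$ is left invertible, $w_n$ determines $\xi_n$. We call the sequence $(i(n),S_n)_{n\ge1}$ a *discipline*.

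*Assumption A1:* The sequence $i(n)$ is deterministic, $i(n+1)\ne i(n)$ for all $n$, and every processor computes at least once in any $B$ consecutive steps.

*Assumption A2:* The sets $S_n$ are deterministic, and $n-1\in S_n$ for $n\ge2$. If $m\in S_n$, $m<n'<n$, and $i(n')=i(n)$, then $m\in S_{n'}$.

The last condition says that transmission is instantaneous and that a discarded message does not come back. Apart from the link to the next processor, the network is arbitrary, and different processors may keep different messages.

*Remark 2.1:* This is the separable algorithm of [9, Sec. IV], with time-invariant maps. The schedule is more restricted than in [9], where computation times may be random. The memory is more general, since a processor's information need not increase. □

*Definition 2.1:* The ADA *converges to an agreement*, almost surely or in mean square, if $\xi_n\to\xi$ and $u_n\to u^*$ in that sense, where

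$$u^*=T(u^*)+Q(\xi),\qquad E[x\mid y^i,\xi]=\xi\quad\text{for all }i.\qquad\square$$

*Definition 2.2:* Let $d(m)=\sup\{n:m\in S_n\}$. Message $m$ is *permanent* if $d(m)=\infty$. Write $m\to n$ if $m<n\le d(m)$. The *depth* $h(m)$ is the least $r\ge0$ for which there is a chain $m=m_0\to m_1\to\cdots\to m_r$ with $m_r$ permanent. It is infinite if there is no such chain. Put $H=\sup_m h(m)$. □

Since $m\to m+1$, all depths are finite if and only if there are infinitely many permanent messages.

*A Motivating Example 2.1:* In the quadratic Nash game of [9], a best response has the form $u^i=\sum_{j\ne i}A_{ij}u^j+G_iE[x\mid F_n]$. This fits (2.2) when $A$ is a max-norm contraction and the $G_i$ are injective. Suppose that messages are broadcast, and that all players follow one of these rules.

a) Drop the oldest message first, with a capacity that may grow, but so that every message is eventually dropped. No message is permanent.

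b) Keep the powers of two forever. Keep any other message $m$ through step $m+2^a$, where $2^a$ is the largest power of two dividing $m$. The storage is $O(\log n)$. All depths are finite, but $h(2^k+1)=k$.

c) Keep the perfect squares forever, and any other message through the next square. The storage is $O(\sqrt n)$, and $H=1$.

We shall see that a) guarantees neither mode of convergence, b) guarantees only mean square convergence, and c) guarantees both. □

## III. Sufficient Conditions for Convergence

Write $v_n=E|\xi_n|^2$, and let $\|\cdot\|_2$ denote the $L^2$ norm.

*Lemma 3.1:* If $G\subset F_n$ is a σ-field and $\xi_m$ is $G$-measurable, then

$$E\big|E[x\mid G]-\xi_m\big|^2\le v_n-v_m.$$

*Proof:* We have $E\langle E[x\mid G],\xi_m\rangle=E\langle x,\xi_m\rangle=v_m$. The left side therefore equals $E|E[x\mid G]|^2-v_m$, which is at most $v_n-v_m$. □

Take $m=n-1$ and $G=F_n$. It follows that $v_n$ increases to a limit $v_\infty\le E|x|^2$, and that

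$$\|\xi_{n'}-\xi_n\|_2^2\le(n'-n)(v_{n'}-v_n),\qquad n'\ge n.\tag{3.1}$$

Moreover $\sum_nE|\xi_{n+1}-\xi_n|^2<\infty$, so $\xi_{n+1}-\xi_n\to0$ a.s. This is the descent argument of [8], and it holds for every discipline.

The next lemma is a version of the separation principle of [9]. It is proved in the Appendix.

*Lemma 3.2:* Assume A1. If $\xi_n$ converges almost surely or in mean square, then the ADA converges to an agreement in the same sense. □

*Theorem 1:* Assume A1 and A2, and consider any problem.

a) If there are infinitely many permanent messages, the ADA converges to an agreement in mean square.

b) If $H<\infty$, it also converges to an agreement almost surely, and for every $N\ge1$,

$$E\sup_{n\ge N}|\xi_n-\xi|^2\le25KB^2(H+1)^2(v_\infty-v_N).\tag{3.2}$$

The proof rests on an inequality for messages that are alive at the same time. Their estimates need not form a martingale, since their senders may not have held the earlier ones.

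*Lemma 3.3:* Let $C\subset[s,t)$ be a set of indices with $d(m)\ge t$ for all $m\in C$. Then

$$E\max_{m\in C}|\xi_m-\xi_t|^2\le25KB\,(v_{t+B}-v_s).$$

*Proof:* Put $\Delta=v_{t+B}-v_s$. For a processor $i$, let $t'$ be its first step at or after $t$, and let $C_i=C\cap S_{t'}$. Then $t'<t+B$, and by A2 the sets $C_i$ cover $C$. Fix $i$ with $C_i$ nonempty, let $a=\min C_i$, and define

$$G_m=\sigma(\xi_l:l\in C_i,\ l\le m),\qquad Y_m=E[x\mid G_m],\qquad m\in C_i.$$

Let $m'$ be the first step of $Pi$ after $m$. Then $m'\le\min(t',m+B)$, and A2 gives $G_m\subset F_{m'}$. By Lemma 3.1,

$$E\max_{m\in C_i}|\xi_m-Y_m|^2\le\sum_{m=s}^{t-1}(v_{m+B}-v_m)\le B\Delta.$$

The martingale $Y_m$ starts at $Y_a=\xi_a$, and all its σ-fields lie in $F_{t'}$. Doob's inequality and Lemma 3.1 give

$$\Big\|\max_{m\in C_i}|Y_m-\xi_a|\Big\|_2\le2\sqrt\Delta.$$

Also $\|\xi_a-\xi_{t'}\|_2\le\sqrt\Delta$ by Lemma 3.1, and $\|\xi_{t'}-\xi_t\|_2\le\sqrt{B\Delta}$ by (3.1). Adding the four bounds, we obtain

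$$\Big\|\max_{m\in C_i}|\xi_m-\xi_t|\Big\|_2\le5\sqrt{B\Delta}.$$

Square this and sum over $i$. □

*Proof of Theorem 1:* a) If $m$ is permanent, Lemma 3.3 with $C=\{m\}$ gives $E|\xi_m-\xi_t|^2\le25KB(v_\infty-v_m)$ for every $t>m$. Hence $\xi_n$ is Cauchy in $L^2$, and Lemma 3.2 applies.

b) Let $D_0$ be the supremum of $|\xi_m-\xi|$ over permanent $m\ge N$. Apply Lemma 3.3 to a finite set of such indices, let $t\to\infty$ using a), and then let the set increase. This gives $ED_0^2\le25KB(v_\infty-v_N)$.

Now fix $1\le l\le H$. Let $t_1<t_2<\cdots$ be the indices that are at least $N$ and have depth less than $l$. Put $t_0=N-1$ and

$$C_j=\{m:t_{j-1}<m<t_j,\ h(m)=l\},\qquad D_l=\sup_j\max_{m\in C_j}|\xi_m-\xi_{t_j}|,$$

where an empty maximum is zero. Each $m\in C_j$ has an arrow to an index of depth $l-1$. That index is at least $t_j$, so $d(m)\ge t_j$. Lemma 3.3 yields

$$ED_l^2\le25KB\sum_j\big(v_{t_j+B}-v_{t_{j-1}+1}\big)\le25KB^2(v_\infty-v_N).$$

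For the last step, note that $v_{n+1}-v_n$ occurs in the $j$th term only if $(t_{j-1},t_j]$ contains one of $n-B+1,\dots,n$. This happens for at most $B$ values of $j$.

Starting from any $m\ge N$, move repeatedly to the next index of smaller depth. This reaches a permanent index and visits each depth at most once. Hence

$$\sup_{m\ge N}|\xi_m-\xi|\le D_0+\cdots+D_H,$$

which proves (3.2). Letting $N\to\infty$ shows that $\xi_n\to\xi$ a.s., and Lemma 3.2 completes the proof. □

*Remark 3.1:* The convergence proof uses (2.1) only through the facts that $\xi_n=E[x\mid F_n]$ and that $\xi_m$ is $F_n$-measurable for $m\in S_n$. Convergence and (3.2) therefore persist if processors acquire or forget private measurements along the way. □

## IV. Necessity of the Conditions

By an *estimation problem* we mean a problem with $x\in\{0,1\}$, $U^i=\mathbb R$, $u_0=0$, $T=0$, and every $Q^i$ the identity. The processors then simply exchange conditional probabilities of an event.

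*Theorem 2:* Fix a discipline satisfying A1 and A2.

a) If $H=\infty$, there is an estimation problem for which, with probability one, neither $\xi_n$ nor $u_n$ converges.

b) If there are only finitely many permanent messages, there is an estimation problem for which neither $\xi_n$ nor $u_n$ converges in probability.

In an estimation problem, each component of $u_n$ is one of the last $B$ estimates once $n\ge B$. Hence $u_n^i-\xi_n\to0$ a.s., and it is enough to treat $\xi_n$.

We need three lemmas. The first constructs private measurements that make the processors follow a prescribed sequence. It uses the enlarged windows

$$W_n=\{1,n\}\cup\{l\ge1:\ m-B\le l\le m+1\text{ for some }m\in S_n\}\subset[1,n].$$

*Lemma 4.1:* Let $\chi\in[0,1]$ be a random variable. Let $M_1,M_2,\dots$ be random variables, each taking finitely many values, such that

$$E[\chi\mid M_l:l\in W_n]=M_n\qquad\text{for all }n.\tag{4.1}$$

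Then, on an extension of the probability space, there is an estimation problem for which $\xi_n-\frac12M_n$ converges a.s.

*Proof:* Take i.i.d. pairs $(\kappa_j,\zeta_j)$, independent of $(\chi,M)$, with $\kappa_j$ uniform on $(-1,1)$, $\zeta_j\in\{-1,1\}$, and $E[\zeta_j\mid\kappa_j]=\kappa_j$. The *key* $|\kappa_j|$ is uniform on $(0,1)$. It is independent of $\zeta_j$, because $E[\zeta_j\mid|\kappa_j|]=0$. Define

$$a_n=\tfrac14+\tfrac12M_n+\sum_{j<n}\epsilon_j\zeta_j,\qquad\eta_n=a_n+\epsilon_n\kappa_n.$$

Here $\epsilon_n\in(0,2^{-n-2}]$ is chosen recursively so that distinct values of $a_n$ differ by more than $2\epsilon_n$. Then $\eta_n\in(0,1)$, and $\eta_n$ determines $a_n$ and hence $|\kappa_n|$.

Let $x$ be the indicator that a further independent uniform variable on $(0,1)$ is at most $\frac14+\frac12\chi+\sum_j\epsilon_j\zeta_j$. By (4.1), the conditional mean of $x$ given $(M_l)_{l\in W_n}$, $(\kappa_j)_{j\le n}$, and $(\zeta_j)_{j<n}$ is $\eta_n$. The tower property gives

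$$E[x\mid\eta_l:l\in W]=\eta_n\qquad\text{whenever }n\in W\subset W_n.\tag{4.2}$$

Now encrypt each $\eta_n$ with the preceding key:

$$c_1=\eta_1,\qquad c_n=\eta_n+|\kappa_{n-1}|\pmod 1\quad(n\ge2),\qquad y^i=(c_n:i(n)=i).$$

We show by induction that $\xi_n=\eta_n$ a.s. This proves the lemma.

Fix $n$, let $i=i(n)$, and let $I=\{l:i(l)=i\}$. A message $w_m$ lists $\xi_m$ together with certain estimates whose indices are deterministic and lie in $[m-B,m)$. By the induction hypothesis, $F_n=\sigma(y^i,\eta_l:l\in V)$ for a deterministic set $V$ with

$$S_n\subset V\subset\bigcup_{m\in S_n}[m-B,m].$$

Put

$$W=V\cup\{l\in I:l=1\text{ or }l-1\in V\},\qquad J=\{j\ge1:j+1\in I,\ j\notin V\}.$$

Then $n\in W\subset W_n$. Given $\eta_{l-1}$, the variables $c_l$ and $\eta_l$ determine each other. Hence

$$F_n=\sigma(\eta_l:l\in W)\vee\sigma(c_{j+1}:j\in J).$$

Consecutive steps belong to different processors, so $J$ is disjoint from $I$. It is therefore disjoint from $W$.

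The keys $|\kappa_j|$, $j\in J$, are i.i.d. uniform and jointly independent of $\mathcal E=\sigma(x,\eta_l:l\notin J)$. Indeed, $\mathcal E$ involves the pair $(\kappa_j,\zeta_j)$, for $j\in J$, only through $\zeta_j$. Each $\eta_{j+1}$ with $j\in J$ is $\mathcal E$-measurable, since $j+1\in I$. Conditionally on $\mathcal E$, the variables $c_{j+1}$, $j\in J$, are thus i.i.d. uniform. They are therefore independent of $\mathcal E$ and can be dropped from the conditioning. Now (4.2) gives $\xi_n=\eta_n$. □

The second lemma shows that a deep message starts a long stretch of forgetting. Call an increasing sequence of steps $2\le\tau_1<\tau_2<\cdots$, of length $r\le\infty$, a *passage* if

$$W_n\cap[\tau_1,\tau_{k-1})=\emptyset\qquad\text{whenever }k\ge2\text{ and }n\ge\tau_k.\tag{4.3}$$

*Lemma 4.2:* If $1\le r\le\infty$ and $h(m)\ge(B+1)r$, there is a passage of length $r$ with $\tau_1=m+1$.

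*Proof:* Put $R_0=m$ and $R_{j+1}=\max\{d(l):m\le l\le R_j\}$. By induction, every index in $[m,R_j]$ can be reached from $m$ by at most $j$ arrows. For $j<h(m)$ none of these indices is permanent, so $R_j<R_{j+1}<\infty$. Set $\tau_k=R_{(k-1)(B+1)}+1$.

Suppose that (4.3) fails for some $k$ and $n$. Then some $l\in S_n$ satisfies $l+1\ge\tau_1$ and $l-B<\tau_{k-1}$. With $j=(k-2)(B+1)$, this means $m\le l\le R_j+B\le R_{j+B}$. Thus $d(l)\le R_{j+B+1}<\tau_k\le n$, which contradicts $l\in S_n$. □

The third lemma produces solutions of (4.1). A *ratio sequence* is a sequence $Z_0=1,Z_1,Z_2,\dots$ of positive random variables, each taking finitely many values, such that

$$E[Z_k\mid Z_{k-1}]\le Z_{k-1}.\tag{4.4}$$

Only the preceding term is conditioned on. The length of the sequence is the number of terms after $Z_0$.

*Lemma 4.3:* Let $(\tau^e)$ be a finite or countable family of passages, only finitely many of which start before any given step. For each $e$, let a ratio sequence $Z^e$ of the same length be given, and put $k_e(n)=\#\{k:\tau^e_k\le n\}$. Then there are a fair bit $\chi$ and finitely valued variables $M_n$ satisfying (4.1) such that, conditionally on $\chi=0$,

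$$\frac{M_n}{1-M_n}=\prod_eZ^e_{k_e(n)},$$

where the $Z^e$ are independent and have the given laws.

*Proof:* Let $P_0$ and $P_1$ denote the laws given $\chi=0$ and $\chi=1$. The statement prescribes $P_0$. Under $P_1$, let the $Z^e$ be independent Markov chains on $(0,\infty]$ that start at $1$. At its $k$th move, the chain $Z^e$ goes from a finite value $a$ to a finite value $b$ with probability

$$\frac ba\,P_0(Z^e_k=b\mid Z^e_{k-1}=a).$$

By (4.4) these probabilities sum to at most one. The remaining mass goes to $\infty$, which is absorbing. Induction on $k$ gives, for finite $a$ and $b$,

$$P_1(Z^e_{k-1}=a,\,Z^e_k=b)=b\,P_0(Z^e_{k-1}=a,\,Z^e_k=b).$$

So the likelihood ratio of the pair $(Z^e_{k-1},Z^e_k)$ is $Z^e_k$.

Put $L_n=\prod_eZ^e_{k_e(n)}$ and $M_n=L_n/(1+L_n)$, with $M_n=1$ when $L_n=\infty$. Let $G_n$ be generated by the finitely many pairs $(Z^e_{k_e(n)-1},Z^e_{k_e(n)})$ with $k_e(n)\ge1$. Bayes' rule gives $E[\chi\mid G_n]=M_n$.

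For $l\in W_n$, condition (4.3) gives $k_e(l)\in\{0,k_e(n)-1,k_e(n)\}$. Hence $M_l$ is $G_n$-measurable. Since $n\in W_n$, the tower property gives (4.1). □

*Proof of Theorem 2:* a) We first construct a ratio sequence that is certain to nearly double, and that never ends much below its starting value.

Let $q\ge8$ be an integer. For $j\in\mathbb Z/q^3\mathbb Z$, let $|j|$ be the cyclic distance to zero, and put

$$f(j)=1+\big(1-|j|/q^2\big)_+^2.$$

The function $f$ is even, $1\le f\le2$, and its mean $\bar f$ is at most $1+2/q$. Its second differences are at most $2q^{-4}$, so

$$\tfrac12\big(f(j+1)+f(j-1)\big)\le(1+q^{-4})f(j).\tag{4.5}$$

Let $\phi$ be uniform on $\mathbb Z/q^3\mathbb Z$, and define

$$Z_k=(1+q^{-4})^{1-k}\,f(\phi+k)/\bar f,\qquad1\le k\le q^3.$$

Then $EZ_1=1$. Given $|\phi+k|=j$, the point $\phi+k$ is equally likely to be $j$ or $-j$. Since $Z_k$ is a function of $|\phi+k|$, (4.5) implies (4.4). Furthermore $Z_k\ge(1-3/q)f(\phi+k)$, and $\phi+k$ visits zero. On every sample path, therefore,

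$$Z_{q^3}\ge1-3/q,\qquad\max_kZ_k\ge2(1-3/q).\tag{4.6}$$

Since $H=\infty$, there are arbitrarily late messages of arbitrarily large depth. (If one depth is infinite, so are all later ones.) Put $q_e=2^{e+2}$. By Lemma 4.2, choose passages $\tau^e$ of lengths $q_e^3$, for $e=1,2,\dots$, each starting after the preceding one ends. Attach to $\tau^e$ the above sequence with $q=q_e$.

Divide the passages into infinitely many infinite families. Apply Lemma 4.3 independently to each family, obtaining $(\chi^j,M^j)$ for $j\ge1$, and put

$$\chi=\sum_j2^{-j}\chi^j,\qquad M_n=\sum_j2^{-j}M^j_n.$$

For each $n$, all but finitely many $M_n^j$ are identically $\frac12$, so $M_n$ takes finitely many values. Conditioning first on all $M^j_l$ with $j\ge1$ and $l\in W_n$ verifies (4.1).

Almost surely $\chi^j=0$ for some $j$. Fix $j$ and condition on $\chi^j=0$. The successive products of the terminal values of the $Z^e$ in family $j$ form a nonnegative supermartingale, since the factors are independent with means at most one. By (4.6) these products are bounded below by $\prod_e(1-3/q_e)>0$. They thus converge a.s. to some $\Pi\in(0,\infty)$.

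Just before a late passage of family $j$, the odds $M^j_n/(1-M^j_n)$ equal $\Pi+o(1)$. By (4.6), they rise to at least $2\Pi-o(1)$ during the passage, while the other families do not move. Hence $M_n$ diverges a.s., and Lemma 4.1 gives the required problem.

b) Some message now has infinite depth, so there is an infinite passage. By Lemmas 4.3 and 4.1, it suffices to find a bounded infinite ratio sequence that does not converge in probability.

Let $\delta_e=\pi2^{-e}$ and $\Gamma_e=\delta_e\mathbb Z/2\pi\mathbb Z$. Start with $\theta_1$ uniform on $\Gamma_1$, and let $\theta_{k+1}=\theta_k+\gamma_k$, where the increments are independent of each other and of $\theta_1$. They are arranged in stages $e=1,2,\dots$. Stage $e$ consists of $2^e$ increments equal to $\delta_e$, followed by one increment equal to $-\delta_{e+1},0,\delta_{e+1}$ with probabilities $\frac14,\frac12,\frac14$. The angle is uniform on $\Gamma_e$ before this last increment, and uniform on $\Gamma_{e+1}$ after it.

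Each $\theta_k$ has a symmetric law, so $E[\sin\theta_k\mid\cos\theta_k]=0$. With $\rho_k=E\cos\gamma_k$,

$$E[2+\cos\theta_{k+1}\mid\cos\theta_k]=2+\rho_k\cos\theta_k\le(2-\rho_k)(2+\cos\theta_k).$$

Consequently

$$Z_k=\Lambda_k\big(1+\tfrac12\cos\theta_k\big),\qquad\Lambda_k=\prod_{l<k}(2-\rho_l)^{-1},$$

is a bounded ratio sequence. Since $\sum_k(1-\rho_k)\le\sum_e(2^e+1)\delta_e^2/2<\infty$, the factors $\Lambda_k$ decrease to some $\Lambda>0$.

The deterministic increments of a stage add up to $\pi$. If they begin at index $k$, they change $Z$ by $-\Lambda\cos\theta_k+o(1)$, uniformly over sample paths. Since $E\cos^2\theta_k=\frac12$, the sequence is not Cauchy in $L^2$. Being bounded, it does not converge in probability. □

Theorems 1 and 2 together give the classification.

*Corollary 1:* Fix a discipline satisfying A1 and A2.

a) The ADA converges almost surely for every problem if and only if $H<\infty$.

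b) It converges in mean square for every problem if and only if there are infinitely many permanent messages. The same holds for convergence in probability. □

*Remark 4.1:* Keeping a set of messages of density one forever does not guarantee almost sure convergence. Suppose that all messages are permanent except along sparse runs of increasing length, in which each message is used only at the next step. Then $H=\infty$. □

## V. Storage Requirements

If $m\to t$, some processor holds message $m$ at step $t$. By step $n$, the system has therefore had to hold at least

$$b(n)=\max_{t\le n}\#\{m:m\to t\}$$

distinct messages at once.

*Theorem 3:* Assume A1 and A2.

a) If $H<\infty$, then for every $n$,

$$n\le\binom{b(n)+H+1}{H+1},\qquad\text{and hence}\qquad b(n)\ge n^{1/(H+1)}-1.$$

In particular, no discipline with $b(n)=n^{o(1)}$ guarantees almost sure convergence for every problem.

b) Suppose that messages are broadcast. For every schedule and every integer $r\ge0$, there is a discipline with $H\le r$ and $b(n)=O(n^{1/(r+1)})$.

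c) A guarantee of mean square convergence requires $b(n)\to\infty$. With broadcast messages it can be achieved with $b(n)\le g(n)$, for any nondecreasing unbounded function $g\ge1$.

*Proof:* a) Note that $m\to n$ implies $m\to n'$ for $m<n'<n$. We claim the following. Let $I=[s,t]$ be an interval of indices, each of which reaches $t$ by at most $r$ arrows. Suppose that each index of $I$ receives at most $b$ arrows from within $I$. Then $|I|\le\binom{b+r}{r}$.

We use induction on $b+r$. The claim is clear if $|I|=1$. Otherwise $b,r\ge1$. Let $a$ be the least index in $I$ with $a\to t$.

Every index of $(a,t]$ receives an arrow from $a$, so $(a,t]$ satisfies the hypothesis with $(b-1,r)$. A chain from $m\in[s,a)$ to $t$ has its last arrow starting at or after $a$. Cutting the chain at $a$ shows that $[s,a]$ satisfies the hypothesis with $(b,r-1)$. Thus

$$|I|\le\binom{b+r-1}{r}+\binom{b+r-1}{r-1}=\binom{b+r}{r}.$$

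Every $m<n$ reaches $n$ by at most $H+1$ arrows. To see this, follow a shortest chain to a permanent message. Cut the chain at $n$ if it gets that far, and otherwise add one arrow. Now apply the claim to $[1,n]$, and use $\binom{b+r}{r}\le(b+1)^r$. The last assertion follows from Corollary 1.

b) Divide time into stages $k=2,3,\dots$, and number the steps of stage $k$ by $j=1,\dots,k^r$. All processors keep the last message of each stage forever. For $j<k^r$, let $k^l$ be the largest power of $k$ dividing $j$. Call $l$ the level of $j$, and keep this message through the next multiple of $k^{l+1}$. Its depth is at most $r-l$.

At any step of stage $k$, the buffer holds fewer than $k$ permanent messages and fewer than $k$ messages of each level $l<r$. The total is at most $(r+1)k$. Step $n$ lies in a stage with $k=O(n^{1/(r+1)})$.

c) Necessity follows from Corollary 1. For sufficiency, choose $m_1<m_2<\cdots$ with $g(m_j)\ge j+1$. Let $S_n$ consist of $n-1$ and those $m_j$ that are less than $n$. □

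These bounds concern discard times fixed in advance. Our last result shows that this restriction is essential. Suppose now that every stored message carries its step number. Let $F_n$ be generated by $y^{i(n)}$ and the stored messages with their numbers.

*Theorem 4:* Assume A1, and suppose that messages are broadcast. There is a rule for managing four labeled slots, each holding one message, under which the ADA converges to an agreement almost surely for every problem with $x\in\mathbb R^p$. The rule uses only step numbers and the estimates carried by the messages.

*Proof:* Partition the line into $(-\infty,-k)$, $[k,\infty)$, and the dyadic intervals of length $2^{-k}$ in $[-k,k)$. Let $\pi_k$ report the interval containing each coordinate of a vector. Set $N_1=1$ and

$$s_k=\big(\pi_1(\xi_{N_1}),\dots,\pi_k(\xi_{N_k})\big).$$

Number all conceivable strings $s_k$ by $1,\dots,\nu_k$, and put $N_{k+1}=N_k+\nu_k+1$. Let $t_k\in(N_k,N_{k+1})$ be $N_k$ plus the number of the realized string. At a step $n\in(N_k,N_{k+1}]$, the slots hold:

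1. the latest message $w_{n-1}$;
2. the message $w_{N_k}$;
3. the earliest $w_m$ that maximizes $|\xi_m-\xi_{N_k}|$ over $N_k\le m<n$;
4. the message $w_{t_k}$ if $t_k<n$, and otherwise $w_{t_{k-1}}$ (or nothing, if $k=1$).

The slots always determine $s_k$, either through $t_k$ or through $t_{k-1}$ and $\xi_{N_k}$. They can therefore be updated from their present contents and the incoming message. Lemma 3.1 still applies, and by the first slot $v_n$ increases.

The string $s_k$ is $F_{N_k}$-measurable and determines $s_{k-1}$. Thus

$$Y_k=E[x\mid s_k]=E[\xi_{N_k}\mid s_k]$$

is an $L^2$-bounded martingale, and it converges a.s. Each coordinate of $Y_k$ lies in the closure of the interval containing the same coordinate of $\xi_{N_k}$. Almost surely $Y_k$ is eventually inside $(-k,k)^p$, and then $|Y_k-\xi_{N_k}|\le\sqrt p\,2^{-k}$. So $\xi_{N_k}$ converges a.s.

It remains to control the steps in between. Fix $\epsilon>0$ and $k$. For $N_k\le n\le N_{k+1}$, put

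$$X_n=\xi_n-\xi_{N_k},\qquad A_n=\Big\{\max_{N_k\le m\le n}|X_m|\le\epsilon\Big\}.$$

For $n<N_{k+1}$, the first three slots make $1_{A_n}X_n$ measurable with respect to both $F_n$ and $F_{n+1}$. It is therefore orthogonal to $\xi_{n+1}-\xi_n=(x-\xi_n)-(x-\xi_{n+1})$. Let $\tilde X$ be $X$ stopped when its norm first exceeds $\epsilon$. Expanding squares gives

$$\epsilon^2P\big(A_{N_{k+1}}^c\big)\le E|\tilde X_{N_{k+1}}|^2=\sum_{n=N_k}^{N_{k+1}-1}E\big[1_{A_n}|\xi_{n+1}-\xi_n|^2\big]\le v_{N_{k+1}}-v_{N_k}.$$

These bounds are summable in $k$. By the Borel–Cantelli lemma, the maximum of $|\xi_n-\xi_{N_k}|$ over $N_k\le n\le N_{k+1}$ tends to zero a.s. Hence $\xi_n$ converges a.s. Lemma 3.2, whose proof does not use A2, gives the result. □

*Remark 5.1:* The fourth slot stores information in the step number of the message it selects. Theorem 4 thus bounds the number of stored messages, but not the number of bits. □

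## VI. Concluding Remarks

For the schedules considered here, with discard times fixed in advance, the depth function alone decides which mode of convergence can be guaranteed. Finite depths give mean square convergence, and bounded depths give almost sure convergence. With broadcast messages, storage $O(n^\epsilon)$ for any $\epsilon>0$ can replace complete recall, but the oldest-first rule must be abandoned.

Several questions remain. First, our counterexamples have $T=0$, so they do not decide whether a particular nonzero coupling, which carries traces of old estimates, can make up for discarded messages. Second, we have not determined the best power of $H$ in (3.2). Third, we do not know whether a bounded number of slots suffices without time stamps. Finally, the classification is open for random computation times and for unbounded gaps between turns.

## Appendix

*Lemma 3.2:* Assume A1. If $\xi_n$ converges almost surely or in mean square, then the ADA converges to an agreement in the same sense.

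*Proof:* The variables $|\xi_n|^2\le E[|x|^2\mid F_n]$ are uniformly integrable, so in either case $\xi_n$ converges in $L^2$ to some $\xi$. For bounded measurable $f$ and bounded continuous $g$,

$$E\big[(x-\xi_n)f(y^i)g(\xi_n)\big]=0\qquad\text{whenever }i(n)=i.$$

Passing to the limit along the steps of $Pi$ gives $E[x\mid y^i,\xi]=\xi$.

Let $\alpha\in(0,1)$ be a contraction modulus of $T$, and let $L$ be a Lipschitz constant of $Q$. The solution $u^*$ of $u^*=T(u^*)+Q(\xi)$ is a Lipschitz function of $\xi$. Hence $e_n=\|u_n-u^*\|$ is square integrable.

For $n\ge B$, each component of $u_n$ was computed at a step in $(n-B,n]$. For some $m$ in this interval, therefore,

$$e_n\le\alpha e_{m-1}+L|\xi_m-\xi|.$$

Iterate this inequality on each sample path until the index falls below $B$. The successive indices $m_1>m_2>\cdots$ satisfy $m_j>n-jB$, and there are more than $n/B-1$ of them. Consequently

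$$e_n\le\alpha^{n/B-1}\max_{l<B}e_l+L\sum_{m=1}^n\alpha^{(n-m)/B-1}|\xi_m-\xi|.$$

The right side tends to zero almost surely, or in $L^2$, whenever $|\xi_m-\xi|$ does. □

## References

[1] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, pp. 199–222, 1969.

[2] G. M. Baudet, "Asynchronous iterative methods for multiprocessors," *J. Ass. Comput. Mach.*, vol. 25, pp. 226–244, 1978.

[3] D. P. Bertsekas, "Distributed asynchronous computation of fixed points," *Math. Program.*, vol. 27, pp. 107–120, 1983.

[4] R. J. Aumann, "Agreeing to disagree," *Ann. Statist.*, vol. 4, pp. 1236–1239, 1976.

[5] J. D. Geanakoplos and H. M. Polemarchakis, "We can't disagree forever," *J. Econ. Theory*, vol. 28, pp. 192–200, 1982.

[6] V. Borkar and P. P. Varaiya, "Asymptotic agreement in distributed estimation," *IEEE Trans. Automat. Contr.*, vol. AC-27, pp. 650–655, 1982.

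[7] C. Pawlowitsch, S. Schrott, and D. Toneian, "Delta-epsilon-common knowledge and quantitative agreement theorems," arXiv:2606.11902, 2026.

[8] J. N. Tsitsiklis and M. Athans, "Convergence and asymptotic agreement in distributed decision problems," *IEEE Trans. Automat. Contr.*, vol. AC-29, pp. 42–50, 1984.

[9] S. Li and T. Başar, "Asymptotic agreement and convergence of asynchronous stochastic algorithms," *IEEE Trans. Automat. Contr.*, vol. AC-32, pp. 612–618, 1987.

[10] M. A. Rahimian and A. Jadbabaie, "Bayesian learning without recall," arXiv:1601.06103, 2016.

[11] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis, "On learning with finite memory," arXiv:1209.1122, 2012.

[12] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. Providence, RI: Amer. Math. Soc., 1989.

[13] J. Berman, "An example of a weak martingale," *Ann. Probab.*, vol. 4, pp. 107–108, 1976.

[14] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, pp. 726–752, 2000.

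[15] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, pp. 656–715, 1949.

[16] A. Griewank, "Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation," *Optim. Methods Softw.*, vol. 1, pp. 35–54, 1992.
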